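\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.8cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\At}{\widetilde{A}}
\newcommand{\hist}{\mathcal{H}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\eu}{\mathrm{e}}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\begin{document}
\title{\textbf{The Bayesian Regret of Multi-Agent Thompson Sampling on Every Coordination Graph, for Any Number of Actions}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Cooperating agents often interact in small, overlapping groups. Multi-agent Thompson sampling (MATS) learns to coordinate such agents. Verstraeten et al.\ bounded its Bayesian regret by $O(\sigma(\rho\At T\log(\At T))^{1/2})$ for $\rho$ groups, $\At$ local arms and $\sigma$-subgaussian rewards. We improve this to $5\sigma\Phi\sqrt T$ plus a term logarithmic in $T$, where $\Phi\le(\rho\At)^{1/2}$ is the value of an explicit concave program on the coordination graph. The algorithm is unchanged, the prior may be correlated, and the rewards only need variance at most $\sigma^2$. On every coordination graph, whatever the group sizes and action sets, the bound is attained within a factor $O(\log\At)$. When distinct pairs of agents interact and each agent has $k$ actions, we find the worst-case Bayesian regret of MATS for large $T$ up to absolute constants: it is $\sigma k\sqrt T\sum_i\min\{\deg_i,\sqrt{\deg_i\log k}\}$ for every graph and every $k$. For groups of size $d$ the corresponding gap is $O(d)$. We also prove that no policy has a better guarantee in terms of the numbers of agents, groups and actions and the group size, over a wide range of these four parameters. On a particular graph, however, MATS can be suboptimal by a factor of order $\sqrt k$.
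\end{abstract}

\section*{Introduction}

In a wind farm or a network of traffic lights, the team's reward is a sum of local terms, each controlled by a few agents. There are exponentially many joint actions, but only the local terms have to be learned. Verstraeten et al.~\cite{mats} introduced multi-agent Thompson sampling (MATS) for this problem. With $\rho$ groups and $\At$ local arms in total, their main theorem bounds its Bayesian regret after $T$ rounds by $O(\sigma\sqrt{\rho\At T\log(\At T)})$.

That bound ignores how the groups overlap. Other analyses of this problem and its relatives give, apart from the noise scale and some logarithms, the following coefficients of $\sqrt T$:
\begin{equation}\label{eq:known}
\sqrt{\rho\At}\quad\text{\cite{abl,bs}},\qquad
\sqrt{\At\log|\mathcal A|}\quad\text{\cite{rvr}},\qquad
\sum_j\sqrt{\At_j}\quad\text{\cite{jsk}}.
\end{equation}
Here $\mathcal A$ is the set of joint arms, and $\At_j$ counts the local arms in the $j$th class of groups with identical agents. On some graphs all three overestimate the regret of MATS by a polynomial factor.

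In this work, we treat the regret of each group as a charge against what remains to be learned about the optimal actions of its agents. Groups that share agents share this budget. Imposing the budget on all families of groups at once gives a concave program, whose value $\Phi$ is at most a constant times each quantity in \eqref{eq:known}. We prove that MATS has Bayesian regret at most $5\sigma\Phi\sqrt T$ plus a term logarithmic in $T$ (Theorem~\ref{thm:upper}).

We then ask whether $\Phi$ is the right quantity. A group of $d$ agents with $k$ actions each has $k^d$ local arms, so an answer that treats $k$ and $d$ as constants can miss the dominant factor. All constants in this paper are absolute. We prove three lower bounds.
\begin{itemize}
\item On every graph with distinct groups of size $d$, the bound is tight for MATS within $O(d)$, uniformly in $k$ (Theorem~\ref{thm:code}). This gives the exact order for pairwise interactions, with a transition at degree $\log k$.
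\item On every graph, with arbitrary groups and action sets, it is tight for MATS within $O(\log\At)$, even for independent priors (Theorem~\ref{thm:gauss}).
\item For $m$ agents and $\rho\le\lfloor m/d\rfloor^d$ groups, the resulting rate $\sigma\sqrt{\rho k^dT\min\{\rho,m\log k\}}$ cannot be improved by any policy (Theorem~\ref{thm:all}).
\end{itemize}
The first two statements cannot be extended to all policies and all horizons (Proposition~\ref{prop:star}).

\section*{Problem statement}

We use the model of \cite{mauce,mats}. Logarithms are natural, and $c,C$ denote positive absolute constants that may change from line to line.

\begin{definition}
A multi-agent multi-armed bandit (MAMAB) has agents $1,\dots,m$, covered by nonempty groups $\mathcal D^1,\dots,\mathcal D^\rho$. Agent $i$ has a set $\mathcal A_i$ of $k_i\ge2$ actions. A joint arm $a\in\mathcal A=\prod_i\mathcal A_i$ restricts to a local arm $a^e\in\mathcal A^e=\prod_{i\in\mathcal D^e}\mathcal A_i$ of each group $e$. An environment $\nu$ assigns to each local arm $(e,x)$ a reward distribution with mean $\mu^e(x)$. Pulling $a$ at time $t$ reveals a reward $f^e_t$ of $(e,a^e)$ for every $e$. The mean of $a$ is $\mu(a)=\sum_e\mu^e(a^e)$.
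\end{definition}

Given $\nu$, the local arms carry independent i.i.d.\ reward sequences, and each pull reveals the next entry. The \emph{coordination graph} joins each agent to its groups, and $\deg_i$ is the number of groups containing $i$. We write $A_e=|\mathcal A^e|$, $\At=\sum_eA_e$ and $A_{\max}=\max_eA_e$.

\begin{definition}
Let $\nu$ be drawn from a prior, and let $a_*$ maximize $\mu$, with ties broken by a fixed rule. The Bayesian regret of a policy that pulls $a_1,\dots,a_T$ is
\[
\E[R(T)]=\sum_{t=1}^T\E[\mu(a_*)-\mu(a_t)].
\]
\end{definition}

\section*{Multi-agent Thompson sampling}

At time $t$, MATS draws the local means from their posterior given the history $\hist_{t-1}$ and pulls the joint arm that is optimal for the draw. In \cite{mats} the prior is independent across local arms, so they are sampled separately. We also allow correlated priors, in which case the draw is from the joint posterior.

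Write $\E_t$ and $\Prob_t$ for conditioning on $\hist_{t-1}$. The upper bound uses only \emph{probability matching}: under $\Prob_t$, the arm $a_t$ is independent of $\nu$ and has the law of $a_*$. We put
\[
p^e_t(x)=\Prob_t(a^e_*=x)=\Prob_t(a^e_t=x).
\]

\section*{Bayesian regret analysis}

We make two assumptions, each holding almost surely under the prior.

\begin{assumption}\label{as:means}
There are fixed closed intervals $I^e(x)\ni\mu^e(x)$ such that $\sum_eI^e(a^e)\subseteq[0,1]$ for every $a\in\mathcal A$.
\end{assumption}

\begin{assumption}\label{as:var}
Every local reward distribution has variance at most $\sigma^2$.
\end{assumption}

When the local means are independent their essential ranges add, so Assumption~\ref{as:means} is then equivalent to the condition $\mu(a)\in[0,1]$ of \cite{mats}. Assumption~\ref{as:var} is weaker than the subgaussian condition used there. In particular, it allows Poisson rewards.

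\begin{definition}
For a nonempty family $F$ of groups, let $A_F$ be the number of joint actions of the agents in $\bigcup_{e\in F}\mathcal D^e$. The \emph{budget} of $F$ is
\[
h(F)=1+\log\frac{A_F}{\min_{e\in F}A_e}.
\]
Call $w\in[0,\infty)^\rho$ \emph{feasible} if $\sum_{e\in F}w_e\le h(F)$ for every such $F$, and set
\[
\Phi=\max_{w\text{ feasible}}\ \sum_{e=1}^\rho\sqrt{w_eA_e}.
\]
\end{definition}

Since $h(\{e\})=1$, feasible weights satisfy $w_e\le1$.

We first set aside the local arms about which little is known. Fix $r\in\{1,\rho\}$, and let $J=\lceil24\log(\At T)\rceil$ and $n_0=16rJ$. Split the first $n_0$ rewards of $(e,x)$ into $J$ equal blocks. Let $\hat\mu^e(x)$ be a median of the block averages, projected onto $I^e(x)$. Let $\hat\mu^e_t(x)$ equal $\hat\mu^e(x)$ if the arm has been pulled at least $n_0$ times before time $t$, and the left endpoint of $I^e(x)$ otherwise. These estimates occur only in the analysis. When $p^e_t(x)>0$, put
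\[
V^e_t(x)=\E_t\big[(\mu^e(x)-\hat\mu^e_t(x))^2\big]+\E_t\big[(\mu^e(x)-\hat\mu^e_t(x))^2\mid a^e_*=x\big].
\]
The arm is \emph{settled} at time $t$ if $p^e_t(x)>0$ and $V^e_t(x)\le\sigma^2/r$. The indicator $\chi^e_t(x)$ of this event is a function of $\hist_{t-1}$. The settled regret of group $e$ is
\[
R_e=\sum_{t=1}^T\E\big[\chi^e_t(a^e_*)\mu^e(a^e_*)-\chi^e_t(a^e_t)\mu^e(a^e_t)\big].
\]

\begin{lemma}\label{lem:burn}
\emph{(Cost of unsettled arms)} If $\sigma\ge1/(\At\sqrt T)$, then
\[
\E[R(T)]\le\sum_eR_e+(n_0+4)A_{\max}.
\]
\end{lemma}

\begin{proof}
Bound the mean of an unsettled arm by its right endpoint when it belongs to $a_*$, and by its left endpoint when it belongs to $a_t$. Probability matching gives
\begin{equation}\label{eq:unsettled}
\E[R(T)]-\sum_eR_e\le\sum_{e,x}|I^e(x)|\sum_{t=1}^T\E\big[p^e_t(x)(1-\chi^e_t(x))\big].
\end{equation}
Fix $(e,x)$ and let $B$ be the event $|\hat\mu^e(x)-\mu^e(x)|>\sigma/(2\sqrt r)$. Given $\nu$, a block average has an error this large with probability at most $1/4$, by Chebyshev's inequality. The event $B$ requires such errors in half of the blocks, so Hoeffding's inequality gives $\Prob(B)\le\eu^{-J/8}\le(\At T)^{-3}$.

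The rounds with fewer than $n_0$ earlier pulls of $(e,x)$ contribute at most $n_0$ to the inner sum in \eqref{eq:unsettled}, because $p^e_t(x)$ is the probability of a pull. In the other rounds, $|I^e(x)|\le1$ implies
\[
V^e_t(x)\le\frac{\sigma^2}{2r}+\frac{2\Prob_t(B)}{p^e_t(x)}.
\]
An unsettled arm then has $p^e_t(x)\le4r\Prob_t(B)/\sigma^2$. These rounds contribute at most $4rT\Prob(B)/\sigma^2\le4$. Finally, averaging $\sum_e|I^e(a^e)|\le1$ over $a$ gives $\sum_{e,x}|I^e(x)|/A_e\le1$, and hence $\sum_{e,x}|I^e(x)|\le A_{\max}$.
\end{proof}

The next lemma bounds the total movement of a posterior, discounting the probabilities that exceed $1/M$.

\begin{lemma}\label{lem:move}
\emph{(Posterior movement)} Let $(p_t)$ be a martingale of probability vectors on $N$ points, and let $0<M\le N$. Then
\[
\sum_t\sum_u\E\,\frac{\big(\sqrt{p_{t+1}(u)}-\sqrt{p_t(u)}\big)^2}{1+Mp_t(u)}\le2\Big(1+\log\frac NM\Big).
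\]
\end{lemma}

\begin{proof}
Let $\phi(p)=p\log(1+\frac1{Mp})+\frac1M\log(1+Mp)$, with $\phi(0)=0$. This function is nonnegative, and $\phi''(p)=-1/(p(1+Mp))$. For $p>0$ and $p'=Lp\ge0$, Taylor's formula gives
\begin{align*}
\phi(p)+\phi'(p)(p'-p)-\phi(p')
&=p\int_1^L\frac{(L-v)\,dv}{v(1+Mpv)}\\
&\ge\frac p{1+Mp}\int_1^L\frac{(L-v)\,dv}{v\max\{1,v\}}.
\end{align*}
The last integral is $L-1-\log L$ for $L\ge1$, and $1-L+L\log L$ for $L\le1$. Both are at least $(\sqrt L-1)^2$, because $2(1-L^{-1/2})\le\log L\le2(\sqrt L-1)$.

Apply this with $p=p_t(u)$ and $p'=p_{t+1}(u)$, noting that zero coordinates stay zero. The linear terms have mean zero and the others telescope. By concavity, the sum in the lemma is at most
\[
\E\sum_u\phi(p_1(u))\le N\phi(1/N)\le\log(1+N/M)+1\le2(1+\log(N/M)).\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:budget}
\emph{(Shared budget)} Every nonempty family $F$ of at most $r$ groups satisfies
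\[
\sum_{e\in F}\frac{R_e^2}{A_e}\le24\sigma^2T\,h(F).
\]
\end{lemma}

\begin{proof}
Let $U=\bigcup_{e\in F}\mathcal D^e$ and $M=\min_{e\in F}A_e$. For a joint action $u$ of $U$, let $p_t(u)=\Prob_t(a^U_*=u)$. Sums over $u$ are restricted to $p_t(u)>0$. Fix real numbers $\lambda_e$. At time $t$, define
\[
L_u=\frac{p_{t+1}(u)}{p_t(u)},\qquad
Z_u=\sum_{e\in F}\lambda_e\chi^e_t(u^e)\,\frac{\ind\{a^e_t=u^e\}}{p^e_t(u^e)}\,\big(f^e_t-\hat\mu^e_t(u^e)\big).
\]
By probability matching, $\E_t[Z_u\mid\nu]=z(u)$, where
\[
z(u)=\sum_{e\in F}\lambda_e\chi^e_t(u^e)\big(\mu^e(u^e)-\hat\mu^e_t(u^e)\big).
\]
Put $g_t=\E_t[z(a^U_*)-z(a^U_t)]$. The terms with $\hat\mu_t$ cancel, so $\sum_t\E g_t=\sum_{e\in F}\lambda_eR_e$. For a function $Z$ of $\hist_t$, Bayes' rule gives $\E_t[Z\mid a^U_*=u]=\E_t[L_uZ]$. Therefore
\[
g_t=\sum_up_t(u)\,\E_t[(L_u-1)Z_u].
\]
Factor $L_u-1=(\sqrt{L_u}-1)(\sqrt{L_u}+1)$. The Cauchy--Schwarz inequality gives $g_t^2\le2\Gamma_tS_t$, where
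\[
\Gamma_t=\sum_u\frac{p_t(u)\,\E_t(\sqrt{L_u}-1)^2}{1+Mp_t(u)},\qquad
S_t=\sum_up_t(u)(1+Mp_t(u))\,\E_t[(L_u+1)Z_u^2].
\]

To bound $S_t$, condition on $\nu$ and $a_t$. The local rewards are then independent, so their variances add. The squared mean of $Z_u$ is at most $r$ times the sum of the squared means of its terms. Averaging over $a_t$ yields
\[
\E_t[Z_u^2\mid\nu]\le\sum_{e\in F}\frac{\lambda_e^2\chi^e_t(u^e)}{p^e_t(u^e)}\Big(\sigma^2+r\big(\mu^e(u^e)-\hat\mu^e_t(u^e)\big)^2\Big).
\]
Insert this into $\E_t[(L_u+1)Z_u^2]=\E_t[Z_u^2\mid a^U_*=u]+\E_t[Z_u^2]$. In the term of group $e$, use $1+Mp_t(u)\le1+Mp^e_t(u^e)$ and sum over the $u$ with $u^e=x$. We obtain
\[
S_t\le\sum_{e\in F}\lambda_e^2\sum_{x\text{ settled}}(1+Mp^e_t(x))\big(2\sigma^2+rV^e_t(x)\big)\le6\sigma^2\sum_{e\in F}\lambda_e^2A_e.
\]
Lemma~\ref{lem:move} with $N=A_F$ gives $\sum_t\E\Gamma_t\le2h(F)$. By Cauchy--Schwarz over time,
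\[
\Big(\sum_{e\in F}\lambda_eR_e\Big)^2\le T\sum_t\E g_t^2\le24\sigma^2T\,h(F)\sum_{e\in F}\lambda_e^2A_e.
\]
Choose $\lambda_e=R_e/A_e$.
\end{proof}

\begin{theorem}\label{thm:upper}
For every MAMAB and every prior satisfying Assumptions~\ref{as:means} and~\ref{as:var}, MATS satisfies both of the following bounds for all $T\ge1$:
\begin{align}
\E[R(T)]&\le5\sigma\Phi\sqrt T+C\rho A_{\max}\log(\At T),\label{eq:main}\\
\E[R(T)]&\le5\sigma\sum_e\sqrt{A_eT}+CA_{\max}\log(\At T).\label{eq:short}
\end{align}
\end{theorem}

\begin{proof}
We have $\Phi\le\sum_e\sqrt{A_e}\le\At$. Raising a smaller $\sigma$ to $1/(\At\sqrt T)$ therefore adds at most $5$ to either bound, and we may assume that Lemma~\ref{lem:burn} applies.

With $r=\rho$, Lemma~\ref{lem:budget} says that the weights $w_e=R_e^2/(24\sigma^2TA_e)$ are feasible. Hence $\sum_eR_e\le\sigma\Phi\sqrt{24T}$, and Lemma~\ref{lem:burn} gives \eqref{eq:main}. With $r=1$, Lemma~\ref{lem:budget} gives $R_e\le\sigma\sqrt{24A_eT}$ for each $e$, and Lemma~\ref{lem:burn} gives \eqref{eq:short}.
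\end{proof}

To evaluate $\Phi$, we divide the weight of each group among its agents.

\begin{lemma}\label{lem:split}
\emph{(Splitting the weights)} If $w$ is feasible, there are $w_{e,i}\ge0$, zero unless $i\in\mathcal D^e$, with $\sum_iw_{e,i}=w_e$ and $\sum_ew_{e,i}\le\frac32\log k_i$.
\end{lemma}

\begin{proof}
Since $A_F\ge A_e\ge2$ for $e\in F$, we have $h(F)\le1-\log2+\log A_F\le\frac32\log A_F$. Join a source to each group $e$ with capacity $w_e$, each group to its agents with infinite capacity, and each agent $i$ to a sink with capacity $\frac32\log k_i$. By feasibility, every cut has capacity at least $\sum_ew_e$. A maximum flow gives the $w_{e,i}$.
\end{proof}

\begin{corollary}\label{cor:deg}
The coefficient $\Phi$ is at most $\sqrt{3/2}$ times each quantity in \eqref{eq:known}. Moreover, $\Phi\le\sqrt{3/2}\,\Psi$, where
\[
\Psi=\sum_{i=1}^m\min\Bigg\{\sum_{e:\,i\in\mathcal D^e}\sqrt{A_e},\ \sqrt{\log k_i\sum_{e:\,i\in\mathcal D^e}A_e}\Bigg\}.
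\]
If $k_i\le k$ for all agents and $|\mathcal D^e|\le d$ for all groups, then
\begin{equation}\label{eq:param}
\E[R(T)]\le C\sigma\sqrt{\rho k^dT\min\{\rho,\,m\log k\}}+C\rho k^d\log(\rho k^dT).
\end{equation}
\end{corollary}

\begin{proof}
Feasible weights have total at most $\min\{\rho,\frac32\log|\mathcal A|\}$, and total at most $1$ on each class of groups with identical agents. Cauchy--Schwarz gives the first claim and \eqref{eq:param}. For $\Psi$, use $\sqrt{w_e}\le\sum_i\sqrt{w_{e,i}}$. Then bound $\sum_e\sqrt{w_{e,i}A_e}$ either by $w_{e,i}\le1$ or by Cauchy--Schwarz.
\end{proof}

The gain can be polynomial. Take a clique of $n$ binary agents with pairwise groups, and attach a path of $\lceil n^{3/2}\rceil$ binary agents. The quantities in \eqref{eq:known} have orders $n^2$, $n^{7/4}$ and $n^2$, while $\Phi=O(n^{3/2})$.

With unequal action sets, $\Phi$ can also be far smaller than the degree expression $\Psi$. Take one agent with $K$ actions and $n$ binary agents, and let each pair of binary agents form a group with the first agent. The budget of the whole family is at most $n$, so $\Phi=O(n^{3/2}\sqrt K)$. For large $K$, both $\Psi$ and the quantities in \eqref{eq:known} are of order at least $n^2\sqrt K$.

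\section*{Lower bounds}

In this section all rewards are Gaussian with variance $\sigma^2>0$. The priors in the three theorems satisfy Assumption~\ref{as:means}.

\subsection*{A hidden list of joint arms}

The first construction hides about $k^d$ random joint arms, all of them optimal. To avoid regret, a posterior sample has to reproduce most of this list, and the rewards carry too little information for that.

\begin{theorem}\label{thm:code}
Consider any MAMAB in which every agent has $k$ actions and the groups are distinct sets of size $d$. For every $T$ there is a prior, with an almost surely unique optimal arm, under which MATS has
\[
\E[R(T)]\ge c\min\{T,\ \sigma\Psi\sqrt T/d\}.
\]
If the groups are distinct sets of size at most $d$, the same holds with $\Phi/d^2$ in place of $\Psi/d$.
\end{theorem}

\begin{proof}
Suppose first that all groups have size $d$. Let $A=k^d$ and $\psi(D)=\min\{D,\sqrt{D\log k}\}$, so that $\Psi=\sqrt A\sum_i\psi(\deg_i)$.

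\emph{Choosing the hidden agents.} For a set $S$ of agents and $i\in S$, let $E_i$ consist of the groups that meet $S$ exactly in $i$, and let $D_i=|E_i|$. Put each agent in $S$ independently with probability $1/d$. Then $\E[D_i\mid i\in S]\ge\deg_i/\eu$. Concavity gives $\psi(D_i)\ge\psi(\deg_i)D_i/\deg_i$. We can therefore fix $S$ with
\begin{equation}\label{eq:S}
\sqrt A\sum_{i\in S}\psi(D_i)\ge\frac{\Psi}{\eu d}.
\end{equation}
Below, $i$ ranges over the agents of $S$ with $D_i\ge1$.

\emph{The prior.} Let $N=\lceil A/50\rceil$. Draw independent uniform joint arms $a(1),\dots,a(N)$ and an independent uniform index $y_*\in\{1,\dots,N\}$. Let $z$ collect the actions in this list of the agents outside $S$. Let $b_j=(a_j(y))_{y\le N}$ for $j\in S$. The learner knows $z$, and the unknown parameter is $\omega=((b_j)_{j\in S},y_*)$. We average over $z$ for now.

Put $B^e=\{a^e(y):y\le N\}$. For $e\in E_i$, set
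\[
\mu^e(x)=\delta_i\ind\{x\in B^e\},\qquad
\delta_i=\gamma\sigma\sqrt{\theta_iN/T},\qquad
\theta_i=\min\{1,(\log k)/D_i\}.
\]
All other means are zero. Here $\gamma$ is the largest number in $(0,\frac12]$ with $\sum_i\delta_iD_i\le\frac12$. Since $D_i\sqrt{\theta_i}=\psi(D_i)$, \eqref{eq:S} gives
\begin{equation}\label{eq:scale}
T\sum_i\delta_iD_i\ge c\min\{T,\ \sigma\Psi\sqrt T/d\}.
\end{equation}
Every listed arm is optimal. Consider the policy that at time $t$ draws $\omega'$ from the posterior and pulls $a'(y'_*)$, where primes denote objects built from $(z,\omega')$. Given $(z,\hist_{t-1})$, the parameters $\omega$ and $\omega'$ are i.i.d. In particular, $(z,\omega')$ has the law of $(z,\omega)$.

\emph{Information about the list.} Fix $t$ and $i$, and write $\theta=\theta_i$ and $W=\theta D_i\le\log k$. Condition on $z$ and on $b_{-i}=(b_j)_{j\ne i}$. Compare the law of $\hist_{t-1}$ given $b_i$ with its law under the same policy when all means in $E_i$ equal $\delta_i/2$. The latter does not depend on $b_i$. By the chain rule, the relative entropy is at most $TD_i\delta_i^2/(8\sigma^2)\le NW/32$. The entries of $b_i$ are independent of each other and of $(z,b_{-i})$. With data processing, this gives
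\begin{equation}\label{eq:info}
\sum_{y=1}^NI\big(a_i(y);z,\omega'\big)\le I(b_i;z,\omega')\le I(b_i;\hist_{t-1}\mid z,b_{-i})\le\frac{NW}{32}.
\end{equation}

\emph{Accidental matches.} Fix $y$. For $e\in E_i$, let $x^e(\beta)$ be $a^e(y)$ with the action of $i$ replaced by $\beta$. It depends only on $z$ and $\beta$. Define
\[
g_y(\beta)=\theta\sum_{e\in E_i}\ind\{x^e(\beta)\in B'^e\}.
\]
Let $\beta$ be uniform and independent of $(z,\omega')$. Then $g_y(\beta)\le\sum_{v=1}^NG_v$, where
\[
G_v=\theta\sum_{e\in E_i}X_{v,e},\qquad X_{v,e}=\ind\{a'^e(v)=x^e(\beta)\}.
\]
Condition on $\beta$ and on the actions of $a(y)$ outside $S$. The $G_v$ are then independent. The variable $G_y$ equals $W$ with probability $1/k$ and is zero otherwise. By convexity of the exponential on $[0,\log k]$,
\[
\E\eu^{G_y}=1+\frac{\eu^W-1}{k}\le1+\frac{k-1}{k\log k}W\le1+0.73W.
\]
For $v\ne y$, the arm $a'(v)$ is uniform, so $\E X_{v,e}=1/A$. Every other group of $E_i$ contains an agent outside $\mathcal D^e$. Given $X_{v,e}=1$, the variable $G_v-\theta$ therefore lies in $[0,\log k]$ and has mean at most $(\log k)/k$. The same convexity bound gives $\E[\eu^{G_v}\mid X_{v,e}=1]\le2\eu^\theta\le2\eu$. Hence
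\[
\E\eu^{G_v}\le1+\E[G_v\eu^{G_v}]\le1+2\eu W/A.
\]
As $N-1\le A/50$, we conclude that $\log\E\eu^{g_y(\beta)}\le0.84W$, also without the conditioning.

\emph{The regret.} Use the inequality $\E_Pg\le\mathrm{KL}(P\|Q)+\log\E_Q\eu^g$, where $P$ is the joint law of $a_i(y)$ and $(z,\omega')$, and $Q$ is the product of these two marginals. Averaging over $y$ and applying \eqref{eq:info},
\[
\frac\theta N\sum_y\sum_{e\in E_i}\Prob\big(a^e(y)\in B'^e\big)\le\frac W{32}+0.84W\le0.88\,\theta D_i.
\]
The index $y_*$ does not affect the rewards, so it is independent of the list and of $\omega'$. Exchanging $\omega$ and $\omega'$ shows that
\[
\Prob(a^e_t\in B^e)=\Prob\big(a^e(y_*)\in B'^e\big)=\frac1N\sum_y\Prob\big(a^e(y)\in B'^e\big).
\]
Thus $\sum_{e\in E_i}\Prob(a^e_t\notin B^e)\ge0.12D_i$. The total regret is at least $0.12\,T\sum_i\delta_iD_i$ on average over $z$. Fix a value of $z$ for which this holds.

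\emph{Removing ties.} Add $\eta\in(0,1/(2\rho)]$ to $\mu^e(a^e(y_*))$ for every group $e$. Now $a(y_*)$ is the unique optimal arm, so the policy above, run with the new posterior, is exactly MATS. The prior has finite support and the likelihoods are Gaussian, so the joint density of $(\omega,\hist_T)$ is continuous in $\eta$. By Scheff\'e's lemma, the regret converges as $\eta\to0$ to the one just bounded. A small $\eta$ and \eqref{eq:scale} prove the first claim.

For mixed sizes, split the groups by size. Feasible weights remain feasible on a subfamily, so one of the at most $d$ subfamilies has program value at least $\Phi/d$. By Corollary~\ref{cor:deg}, its value of $\Psi$ is at least $c\Phi/d$. Run the construction with the sets $E_i$ taken from this subfamily.
\end{proof}

\begin{corollary}\label{cor:exact}
Let the groups be the edges of any simple graph, and let every agent have $k$ actions. For all sufficiently large $T$, the supremum of the Bayesian regret of MATS over priors satisfying Assumptions~\ref{as:means} and~\ref{as:var} is within absolute constant factors of
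\[
\sigma k\sqrt T\,\sum_{i=1}^m\min\Big\{\deg_i,\ \sqrt{\deg_i\log k}\Big\}.
\]
For distinct groups of any common size $d$, with $\deg_i\le L\log k$ for all $i$ and some $L\ge1$, it lies between $c\sigma\rho\sqrt{k^dT/L}$ and $C\sigma\rho\sqrt{k^dT}$.
\end{corollary}

\begin{proof}
Combine Theorem~\ref{thm:upper}, Corollary~\ref{cor:deg} and Theorem~\ref{thm:code}. For the second claim, use $\psi(\deg_i)\ge\deg_i/\sqrt L$ and $\sum_i\deg_i=d\rho$.
\end{proof}

\subsection*{Independent priors}

The preceding prior correlates the local arms. At the price of one logarithm, we can use independent priors, as in \cite{mats}, and drop every condition on the graph and the action sets.

\begin{theorem}\label{thm:gauss}
For every MAMAB and all sufficiently large $T$, there is a prior with independent local means under which MATS has
\[
\E[R(T)]\ge\frac{c\,\sigma\Phi\sqrt T}{\log\At}.
\]
\end{theorem}

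\begin{proof}
Let $q=\log(200\At)$, $\lambda=1/(4q^2)<0.01$ and $n_e=\lceil10T/A_e\rceil$. We first take independent means
\[
\mu^e(x)\sim\mathcal N(0,s_e^2),\qquad s_e^2=\frac{\lambda\sigma^2}{(1-\lambda)n_e},
\]
and truncate them at the end. Each mean has correlation $\sqrt\lambda$ with the average of the first $n_e$ rewards of its arm. Let $\mathcal G$ be generated by these rewards, for all local arms, and by the internal random numbers of MATS. Let $\tau$ be the first round in which MATS selects some $(e,x)$ for the $(n_e+1)$th time. The run up to and including that selection is $\mathcal G$-measurable.

\emph{The posterior stays spread out.} We use Gaussian hypercontractivity \cite{nelson}. It states that if $\xi,\xi'$ are jointly Gaussian standard vectors with cross-covariance $\sqrt\lambda\,\mathrm{Id}$, then $\|\E[g(\xi)\mid\xi']\|_q\le\|g(\xi)\|_{1+\lambda(q-1)}$. By symmetry, $\Prob(a^e_*=x)=1/A_e$. The reward averages are sufficient statistics, so
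\[
\|\Prob(a^e_*=x\mid\mathcal G)\|_q\le A_e^{-1+\lambda q}\le\eu/A_e.
\]
The stopped martingale $p^e_{t\wedge\tau}(x)$ consists of conditional expectations of this variable. By Doob's inequality, it exceeds $\eu^2/A_e$ at some time with probability at most $\eu^{-q}=1/(200\At)$.

Suppose that this happens for no local arm and that $\tau\le T$. Then some arm has been selected more than $10T/A_e$ times by time $\tau$, although its selection probabilities sum to at most $\eu^2T/A_e$. By Azuma's inequality, the probability of this tends to zero as $T\to\infty$. Thus $\Prob(\tau\le T)\le0.01$ for large $T$.

\emph{The regret per round.} Let $X=\max_a\mu(a)$ and $v=\sum_es_e^2$. The Gaussian Poincar\'e inequality gives $\operatorname{Var}X\le v$. Two joint arms that differ at every agent have independent means, so $\E X\ge\sqrt{v/\pi}$. Hence $\|X\|_2\le2.1\,\E X$. The table $\E[\mu\mid\mathcal G]$ has the law of $\sqrt\lambda\,\mu$. Splitting according to whether $t\le\tau$,
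\[
\E\mu(a_t)\le\big(\sqrt\lambda+\sqrt{\Prob(\tau\le T)}\big)\|X\|_2\le\tfrac12\E X.
\]
So the regret is at least $\frac T2\E X$.

\emph{The expected maximum.} Let $w$ attain $\Phi$, split it by Lemma~\ref{lem:split}, and put $v_i=\sum_{e:\,w_e>0}s_e^2w_{e,i}/w_e$. Let $\zeta(a)=\sum_i\zeta_i(a_i)$, where all $\zeta_i(\cdot)\sim\mathcal N(0,v_i)$ are independent. Then
\[
\E(\zeta(a)-\zeta(a'))^2=2\sum_{i:\,a_i\ne a'_i}v_i\le2\sum_{e:\,a^e\ne a'^e}s_e^2=\E(\mu(a)-\mu(a'))^2.
\]
By the Sudakov--Fernique inequality \cite{vershynin}, a centred Gaussian process with larger increments has a larger expected maximum. Together with Cauchy--Schwarz, this gives
\[
\E X\ge c\sum_i\sqrt{v_i\log k_i}\ge c\sum_i\sum_{e:\,w_e>0}\frac{s_ew_{e,i}}{\sqrt{w_e}}=c\sum_es_e\sqrt{w_e}\ge\frac{c\,\sigma\Phi}{q\sqrt T}.
\]

\emph{Truncation.} Condition each local mean on $[-\frac1{2\rho},\frac1{2\rho}]$. The excluded prior mass $\varepsilon_T$ is exponentially small in $T$. For a given history, the new posterior is the Gaussian posterior conditioned on the same box. We can therefore couple the two runs so that they agree unless the environment or one of the $T$ samples of the Gaussian run leaves the box. Each of these has the Gaussian prior as its marginal law, so the runs differ with probability at most $(T+1)\varepsilon_T$. By Cauchy--Schwarz, the regret decreases by $o(1)$. Adding $1/(2\rho)$ to all local means now gives Assumption~\ref{as:means}.
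\end{proof}

\subsection*{Arbitrary policies}

We now show that the leading term of \eqref{eq:param} is optimal among all policies. Fix $k$ and $d$, and let $A=k^d$. Call a MAMAB with $\rho_0$ groups of size $d$ \emph{hard} if, for all $\sigma$, $T$ and $0<\epsilon\le c_1\sigma\sqrt{A/T}$, some prior with local means in $\{0,\epsilon\}$ forces regret at least $c_2\epsilon\rho_0T$ on every policy. The absolute constants $c_1\le\frac12$ and $c_2\le\frac14$ are fixed in the next proof.

A single group is hard by the classical argument \cite{book}. Give one uniformly chosen arm mean $\epsilon$. Pinsker's inequality, applied against the environment with all means zero, bounds the expected number of pulls of that arm by $T/A+\frac{\epsilon T}{2\sigma}\sqrt{T/A}\le3T/4$.

When groups overlap, one discovered part of the optimal arm can help to find the others. We prevent this by adding decoys. Take integers $s\ge2$, $q\ge2$ and $1\le q'\le q$. Let $s'=s$ if $q'=1$ and $s'=s+1$ otherwise, and suppose that $s'\le d$. Write $d=d_1+\dots+d_{s'}$ with parts as equal as possible. Form $s'$ layers, where layer $l$ consists of disjoint blocks of $d_l$ agents. The first $s$ layers have $q$ blocks each. The extra layer, if present, has $q'$ blocks. The groups of the \emph{layered graph} are all unions of one block from each layer. It has $\rho_0=q^sq'$ groups and at most $qd$ agents.

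\begin{lemma}\label{lem:hard}
\emph{(Planting among decoys)} The layered graph is hard whenever $\rho_0\le q\log A$.
\end{lemma}

\begin{proof}
Choose an integer $s_0\ge2$ with $192s(3/4)^{s-1}\le1$ for all $s\ge s_0$. Set
\[
\alpha=\frac1{384s_0},\qquad\eta=\frac\alpha{96},\qquad\gamma=\frac{\eta^2}{64},\qquad c_1=2\gamma^{3/2}.
\]
If $\rho_0$ is below any given absolute constant, the bound for a single group suffices once $c_2$ is small enough. So we may take $\rho_0$ large.

Since $d_l\ge d/(2s')\ge d/(3s)$, each block has at least $K=A^{1/(3s)}$ joint actions. The hypothesis gives $q^{s-1}\le\log A$. Hence $q\le\log A$, $s\le1+\log_2\log A$ and $\rho_0\le\log^2A$. For $\rho_0$ above an absolute constant, it follows that
\begin{equation}\label{eq:large}
A\ge4/\gamma,\qquad 2sq/\sqrt K\le\tfrac12,\qquad192s(1/q+\alpha)^{s-1}\le1.
\end{equation}
For the last inequality, the case $s\ge s_0$ follows from $1/q+\alpha\le3/4$. If $s<s_0$, then $\rho_0\le q^{s_0}$ forces $1/q\le\alpha$, and the left side is at most $384s\alpha\le1$.

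\emph{The prior.} Let $\kappa=16q(\log A)/\rho_0$ and $p=\eu^{-\kappa}$. Make each local arm a decoy independently with probability $p$. Choose an independent uniform joint arm and call its local arms planted. Put $\xi^e(x)=1$ on decoys and planted arms, $\xi^e(x)=0$ elsewhere, and $\mu^e=\epsilon\xi^e$. The probability that some joint arm contains at least $\rho_0/4$ decoys is at most
\begin{equation}\label{eq:decoy}
A^q\,2^{\rho_0}p^{\rho_0/4}\le A^{-2q}\le\tfrac14.
\end{equation}

\emph{Reduction to queries.} Let $n_1=\lfloor T/(\gamma A)\rfloor\le T/4$. By Pinsker's inequality, the laws of $n_1$ rewards with mean $0$ and with mean $\epsilon$ are within total variation $\epsilon\sqrt{n_1}/(2\sigma)\le\gamma$. They can thus be written as $(1-\gamma)Q+\gamma Q_0$ and $(1-\gamma)Q+\gamma Q_1$.

Any policy can now be simulated exactly by querying entries of $\xi$, one at a time and each at most once. At the first pull of a local arm, toss a coin with success probability $\gamma$. On success, query the arm and draw its first $n_1$ rewards from $Q_0$ or $Q_1$, according to the answer. Otherwise draw them from $Q$. If the arm is pulled more than $n_1$ times, query it and draw the later rewards from their true law. For every table $\xi$, the expected number of queries in each group is at most $2\gamma A$.

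We will show that
\begin{equation}\label{eq:few}
\Prob(\text{more than $\eta\rho_0$ planted arms are queried})\le\tfrac14.
\end{equation}
Outside the events in \eqref{eq:decoy} and \eqref{eq:few}, the total mean reward is at most
\[
\epsilon\big(T\rho_0/4+T\eta\rho_0+n_1\rho_0\big)\le\tfrac34\epsilon\rho_0T.
\]
The optimum is $\epsilon\rho_0T$, so the Bayesian regret is at least $\epsilon\rho_0T/8$, as required.

\emph{A truncated second moment.} Let $\mathcal E_e$ be the event that the planted arm of group $e$ is queried, with at most $\eta\rho_0$ planted arms queried before it. Let $\E_0$ refer to the simulation on a table of decoys only. For a joint arm $a$, let $L_a$ be zero unless $(e,a^e)$ is queried with at most $\eta\rho_0$ local arms of $a$ queried before it. In that case, let $L_a$ be the product of $\xi/p$ over those earlier arms. This product is the likelihood ratio of the earlier answers when $a$ is planted. Hence
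\[
\Prob(\mathcal E_e)=\frac1A\sum_x\E_0Z_x,
\]
where $Z_x$ is the average of $L_a$ over the $a$ with $a^e=x$. Since $Z_x$ vanishes unless $(e,x)$ is queried, Cauchy--Schwarz gives
\begin{equation}\label{eq:cs}
\Prob(\mathcal E_e)^2\le2\gamma\max_x\E_0Z_x^2.
\end{equation}
For a fixed set of local arms, the product of $\xi/p$ over those queried so far is a martingale of mean one under $\E_0$. Suppose that $a^e=a'^e=x$ and that $a,a'$ share $H$ other local arms. Take this martingale for the union of their local arms, and stop it just before $(e,x)$ is queried, or at the end of the run. In $L_aL_{a'}$, each shared arm already queried contributes one extra factor $1/p$. Therefore
\[
\E_0[L_aL_{a'}]\le\exp\big(\kappa\min\{\eta\rho_0,H\}\big).
\]
Let $j$ be the number of blocks outside group $e$ on which $a$ and $a'$ agree. We claim that the exponent is at most $\frac j2\log K$. Note that $\kappa=48sq(\log K)/\rho_0$. If $j=0$, then $H=0$. If $j\ge\alpha sq$, then $\kappa\eta\rho_0=\frac12\alpha sq\log K\le\frac j2\log K$. If $1\le j<\alpha sq$, the inequality of arithmetic and geometric means gives
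\[
H\le q'(1+j/s)^s\le2jq'(1+\alpha q)^{s-1}.
\]
Then $\kappa H\le96sj(1/q+\alpha)^{s-1}\log K\le\frac j2\log K$ by \eqref{eq:large}. This proves the claim.

There are at most $2sq$ blocks. Two independent uniform extensions of $x$ thus agree on exactly $j$ further blocks with probability at most $(2sq/K)^j$. Hence
\[
\E_0Z_x^2\le\sum_{j\ge0}(2sq/\sqrt K)^j\le2,
\]
and \eqref{eq:cs} gives $\Prob(\mathcal E_e)\le2\sqrt\gamma=\eta/4$. On the event in \eqref{eq:few}, more than $\eta\rho_0$ of the events $\mathcal E_e$ occur. Markov's inequality proves \eqref{eq:few}.
\end{proof}

\begin{theorem}\label{thm:all}
Let $k\ge2$, $m\ge d\ge1$ and $1\le\rho\le\lfloor m/d\rfloor^d$. There is a MAMAB with at most $m$ agents, $k$ actions per agent and $\rho$ groups of size $d$, not necessarily distinct, with the following property. For every $T$ there is a prior under which every policy has
\[
\E[R(T)]\ge c\min\Big\{T,\ \sigma\sqrt{\rho k^dT\min\{\rho,\,m\log k\}}\Big\}.
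\]
\end{theorem}

\begin{proof}
A disjoint union of hard MAMABs is hard. Indeed, with independent priors on the components, a policy for one component can simulate all the others.

Let $n=\lfloor m/d\rfloor$ and $r_*=\min\{\rho,n\log A\}$. Then $\frac12\min\{\rho,m\log k\}\le r_*\le n^d$. We build a hard MAMAB on at most $nd$ agents with $r$ groups, where $r_*/4\le r\le\rho$.
\begin{itemize}
\item If $r_*<2n$, take $\min\{\rho,n\}$ disjoint groups.
\item If $2n\le r_*\le n^2$, then $d\ge2$. Let $q=\lfloor r_*/n\rfloor$ and take $\lfloor n/q\rfloor$ layered graphs with $s=2$ and $q'=1$. Lemma~\ref{lem:hard} applies because $q\le\log A$, and $qn/2\le r\le qn$.
\item Otherwise $n\ge2$ and $r_*>n^2$. Take one layered graph with $q=n$, $s=\lfloor\log_nr_*\rfloor\le d$ and $q'=\lfloor r_*/n^s\rfloor$, which equals $1$ if $s=d$. Here $r_*/2\le r\le r_*\le q\log A$.
\end{itemize}
Replace each group by $g=\lfloor\rho/r\rfloor$ copies with identical means. Add further copies with zero means to reach $\rho$ groups. The average reward of the $g$ copies is a sufficient statistic with variance $\sigma^2/g$, and all regrets are multiplied by $g$. Choose $\epsilon=\min\{1/\rho,\ c_1\sigma\sqrt{A/(gT)}\}$, so that Assumption~\ref{as:means} holds. Since $gr\ge\rho/2$, every policy has regret at least
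\[
c_2\epsilon grT\ge c\min\{T,\ \sigma\sqrt{\rho rAT}\}.\qedhere
\]
\end{proof}

\section*{Discussion}

Corollary~\ref{cor:exact} shows when a neighbourhood stops being sparse. Up to degree $\log k$, each group of an agent costs as much as a separate bandit problem. Beyond that degree, the agent's contribution grows only as a square root.

Theorem~\ref{thm:all} makes MATS optimal in the worst case over graphs. The next result shows that this need not hold on a given graph when the number of actions is large.

\begin{proposition}\label{prop:star}
Let $k\ge2$ and $T\ge k^3$. Consider a star with $n$ leaves, pairwise groups, $k$ actions per agent and Gaussian rewards of standard deviation $\sigma=1/n$. If $n$ is large enough, some policy has regret at most $C\sqrt{kT}$ in every environment satisfying Assumption~\ref{as:means}, whereas MATS has Bayesian regret at least $ck\sqrt T$ under some prior on these environments.
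\end{proposition}

\begin{proof}
The lower bound is Theorem~\ref{thm:code}, since $\Psi\ge cnk$.

For the policy, spend one round on each pair $(x,b)$, with the centre playing $x$ and all leaves playing $b$. After rescaling, this gives independent vectors $Y_{j,x}\sim\mathcal N(\theta_{j,x},\mathrm{Id}_k)$, where $\theta_{j,x}=n\mu^j(x,\cdot)$. The best mean available with centre action $x$ is $\frac1n\sum_jM(\theta_{j,x})$, where $M$ returns the largest coordinate.

Choose a real function $g$ on $\mathbb R^k$ with integral one whose Fourier transform $\hat g$ is smooth, even and compactly supported. Dilate it so that $\int\|u\|\,|g(u)|\,du\le1/T$. Let $\tilde g$ be the Schwartz function with Fourier transform $\hat g(\xi)\eu^{\|\xi\|^2/2}$. Then
\[
\E(M*\tilde g)(Y_{j,x})=(M*g)(\theta_{j,x}),
\]
which is within $1/T$ of $M(\theta_{j,x})$ because $M$ is $1$-Lipschitz. The function $M*\tilde g$ is $\|\tilde g\|_1$-Lipschitz, so the variance is at most $\|\tilde g\|_1^2$, which depends only on $k$ and $T$. Average over the leaves and apply Chebyshev's inequality. For large $n$, with probability at least $1-1/T$, the values of all $k$ centre actions are estimated within $2/T$.

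Fix the centre action with the best estimate, and run MOSS at each leaf. Its regret is at most $39\sigma\sqrt{kT}$ plus the sum of the gaps \cite[Theorem~9.1]{book}. Over all leaves the gaps sum to at most $k$, by Assumption~\ref{as:means}. The total regret is at most $k^2+5+39\sqrt{kT}+k\le C\sqrt{kT}$.
\end{proof}

Some additive term is necessary in Theorem~\ref{thm:upper}. With one agent, no noise and independent Bernoulli$(1/k)$ means, every policy has regret of order $k$ at $T=k$. The bound in \cite{mats} is stated without such a term, as its proof does not charge for the first pull of a local arm. We do not know whether the factor $\rho$ in the additive term of \eqref{eq:main} is needed. At short horizons, \eqref{eq:short} may be the better bound.

The proof of Theorem~\ref{thm:upper} never uses the optimality of $a_*$. It therefore also covers any deterministic approximate maximization routine, such as max-plus, if regret is measured against the arm which that routine returns on the true means.

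\section*{Related work}

Bargiacchi et al.~\cite{mauce} gave an upper-confidence algorithm for MAMABs, and Verstraeten et al.~\cite{mats} proved the theorem that we improve. Jin et al.~\cite{jin} obtained frequentist bounds for a variant of MATS. Their upper bound is exponential in $\rho$, and their minimax lower bound is $\Omega(\sqrt{\At T/\rho})$. Bandits with network interference \cite{agarwal} are MAMABs whose groups are closed neighbourhoods in a graph. For these, Jamshidi et al.~\cite{jsk} proved the third rate in \eqref{eq:known}, with lower bounds that leave a gap of up to $\sqrt\rho$. The guarantees of \cite{abl,jin,jsk} hold in each environment, whereas Theorem~\ref{thm:upper}, like the theorem of \cite{mats}, is Bayesian.

A MAMAB is a combinatorial semi-bandit, for which the first rate in \eqref{eq:known} is minimax optimal over all action sets \cite{abl}. Comparing regret with information about the optimal arm is the method of Russo and Van Roy~\cite{rvr}. Their bound for bounded, conditionally independent components gives the second rate. Bubeck and Sellke~\cite{bs} handled correlated priors by using coordinate entropies. Lemma~\ref{lem:move} follows Lattimore and Szepesv\'ari~\cite{ls} in replacing entropy by another potential, and Lemma~\ref{lem:budget} follows Zimmert and Lattimore~\cite{zl} in using importance-weighted estimates within a Bayesian analysis. The ratio inside $h(F)$ parallels the factor $\log(N/K)$ for $K$-armed bandits with $N$ experts \cite{kale,cim}. What we add is the inequality for the whole vector of group regrets, valid for all families simultaneously, and the program that results. Medians of means were used for heavy-tailed bandits in \cite{bcl}.

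Lemma~\ref{lem:hard} is related to lower bounds for finding planted subgraphs with adaptive queries \cite{rs,hmp}, and truncating a second moment is a standard device for planted problems. Theorem~\ref{thm:code} and Proposition~\ref{prop:star} exploit the tendency of Thompson sampling to keep searching among nearly equivalent arms, which was studied in \cite{satisficing}. The estimator in Proposition~\ref{prop:star} uses a deconvolution kernel \cite{sc}.

\section*{Conclusions}

We bounded the Bayesian regret of MATS by $5\sigma\Phi\sqrt T$ plus a logarithmic term, for rewards of finite variance. For large $T$, the coefficient $\Phi$ describes the worst-case regret of MATS within $O(\log\At)$ on every coordination graph. It does so within absolute constants on every simple pairwise graph with a common number of actions, however large. The resulting rate in $m$, $\rho$, $k$ and $d$ is optimal among all policies when $\rho\le\lfloor m/d\rfloor^d$. Two questions remain open: whether $\Phi$ is tight for MATS within absolute constants for arbitrary large groups, and what the minimax regret of a given graph is when the number of actions grows.

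\end{document}
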